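# The modified proximal point algorithm for quasi-convex functions in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the strong convergence theorem of Chang, Wang, Wen and Zhang for the modified proximal point algorithm in Hadamard spaces beyond convexity. The objective is a lower semicontinuous quasi-convex function which attains its minimum and whose local minimizers are global. The viscosity weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If the weights $\beta_n$ of the implicit rule are bounded away from zero, every generated sequence converges strongly to a fixed point of the set-valued resolvent, provided that $\sum\alpha_n^2<\infty$ or that a Sard-type condition holds. For the explicit rule with nonincreasing $\alpha_n$ we find the exact condition: the algorithm converges for all such functions, all contractions and all Hadamard spaces if and only if $\sum\alpha_n^\lambda<\infty$ for every $\lambda>2$. For $\alpha_n=(n+2)^{-\sigma}$, $0<\sigma\le1$, this means $\sigma\ge1/2$.

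**MSC:** 47H09; 47J25; 90C26

**Keywords:** Hadamard space; Quasi-convex function; Moreau–Yosida resolvent; Implicit iterative rule; Proximal point algorithm; Variational inequality

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $(X,d)$, and consider the problem of minimizing a proper lower semicontinuous function $f:C\to(-\infty,\infty]$. For $r>0$, the Moreau–Yosida resolvent of $f$ is the possibly set-valued mapping

$$J_r(x)=\operatorname{argmin}_{y\in C}\Big(f(y)+\frac1{2r}d^2(y,x)\Big).$$

We write $\operatorname{Fix}(J_r)=\{x\in C:x\in J_r(x)\}$. This set contains the minimizers of $f$, and nothing else if $f$ is convex.

The *proximal point algorithm* (PPA) of Martinet [1] and Rockafellar [2] iterates resolvents. For a convex function with a minimizer on a Hilbert space it converges weakly, and Güler [3] showed that strong convergence can fail. Xu [4] and Kamimura and Takahashi [5] obtained strong convergence by adding a Halpern anchor. In the viscosity method of Moudafi [6], a contraction takes the place of the anchor.

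In 2013, Bačák [7] carried the PPA over to Hadamard spaces, and Halpern-type versions followed in [8–10]. In 2018, Chang, Wang, Wen and Zhang [11, Theorem 3.1] considered the rule

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)J_r\big(\beta_nx_n\oplus(1-\beta_n)x_{n+1}\big),$$

where $\phi$ is a contraction and $\beta_n\in[0,1]$. For convex $f$ with a minimizer, they proved strong convergence under the conditions

$$\text{(a) }\ \alpha_n\to0,\qquad\text{(b) }\ \sum_{n}\alpha_n=\infty,\qquad\text{(c) }\ \frac{|\alpha_n-\alpha_{n-1}|}{\alpha_n^2}\to0 .$$

More recently, Sipoş [12] and Chaipunya and Kohsaka [13] obtained Halpern-type theorems for abstract resolvents and for monotone vector fields. The resolvents in all these works are nonexpansive.

For quasi-convex functions, the PPA without an anchor was studied by Goudou and Munier [14] and by Papa Quiroz and Oliveira [15]. There the values of $f$ decrease along the iteration. With an anchor, the closest result known to us is that of Khatibzadeh and Mohebbi [16] on pseudo-convex functions, for which the fixed points of the resolvent are minimizers. For a general quasi-convex function both properties are lost: the anchor can increase $f$, and $J_r$ can have fixed points at a continuum of levels.

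In this paper we treat quasi-convex functions which attain their minimum and whose local minimizers are global. Theorem 3.1 gives strong convergence under (a), (b) and any one of four further hypotheses. The first is convexity, so the theorem contains [11, Theorem 3.1] without (c). That case follows by standard arguments, and the contribution lies in the other three. Theorem 3.2 gives a Hilbert space example in which the explicit rule ($\beta_n=1$) diverges from every initial point if $\alpha_n$ decreases too slowly, even when (a)–(c) hold. Together they determine the admissible nonincreasing weights for the explicit rule exactly (Theorem 3.3).

Several ideas have precedents. The assumption that the critical values have empty interior is familiar from stochastic approximation [17]. Our example is a quasi-convex relative of Whitney's function [18], which is nonconstant on an arc of critical points. Ríos-Zertuche [19] used functions of Whitney type to produce nonconvergent subgradient sequences. Our arc is a screw line in the sense of von Neumann and Schoenberg [20]. Lemma 2.5 is similar in spirit to Feischl's estimate [21] for Galerkin solutions in nested linear subspaces.

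## 2 Preliminaries and lemmas

We refer to [22] for the basic facts. A Hadamard space is a complete geodesic space in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$

for all $x,y,z$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic $[x,y]$ at distance $td(x,y)$ from $x$. Each function $d(\cdot,z)$ is convex. The quasi-linearization of Berg and Nikolaev [23],

$$\langle\overrightarrow{xy},\overrightarrow{zw}\rangle=\tfrac12\big(d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\big),$$

satisfies the Cauchy–Schwarz inequality. We use it in the form

$$d^2(u',y)-d^2(u',z)\le d^2(u,y)-d^2(u,z)+2d(u,u')d(y,z).\tag{2.2}$$

**Lemma 2.1** ([22]) *The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive. A point $z\in D$ equals $P_Du$ if and only if $\langle\overrightarrow{zu},\overrightarrow{zy}\rangle\le0$ for all $y\in D$, that is, $d^2(z,y)\le d^2(u,y)-d^2(u,z)$ for all $y\in D$.*

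**Lemma 2.2** ([22]) *If $f$ is proper, convex and lower semicontinuous, then $J_r$ is single-valued and nonexpansive, and*

$$d^2(J_rx,z)\le d^2(x,z)-2r\big(f(J_rx)-f(z)\big),\qquad x,z\in C.$$

**Lemma 2.3** ([4]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

A function is *quasi-convex* if its sublevel sets are convex. We shall use the following property.

**(N)** Every local minimizer of $f$ at which $f$ is finite is a global minimizer.

Convex functions satisfy (N). More generally, so do semistrictly quasi-convex functions, for which $f(x)<f(y)$ implies $f<f(y)$ at the interior points of $[x,y]$.

In the rest of this section, $f:C\to(-\infty,\infty]$ is lower semicontinuous and quasi-convex with $\min f=0$, and $\phi:C\to C$ is a contraction with coefficient $k\in[0,1)$. For $t\ge0$ put

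$$L_t=\{x\in C:f(x)\le t\},\qquad P_t=P_{L_t},$$

and let $p_t$ be the unique fixed point of the contraction $P_t\phi$.

**Lemma 2.4**

1. *For $u\in C$ and $0\le s\le t$,*
$$d^2(P_su,P_tu)\le d^2(u,L_s)-d^2(u,L_t).\tag{2.3}$$
2. *For $x\in C$, the set $J_r(x)$ is nonempty, and each $y\in J_r(x)$ equals $P_{f(y)}x$. In particular, $d(y,z)\le d(x,z)$ whenever $f(z)\le f(y)$.*
3. *We have $d(p_t,p_0)\le d(p_0,\phi(p_0))/(1-k)$. The curve $t\mapsto p_t$ is right-continuous, and it is continuous if (N) holds.*

*Proof* Part 1 follows from Lemma 2.1, since $P_su\in L_t$.

By (2.3), $P_su$ converges as $s\downarrow t$, and its limit lies in $\bigcap_{s>t}L_s=L_t$. Hence the nonincreasing function $t\mapsto d(u,L_t)$ is right-continuous, and therefore lower semicontinuous. Under (N), the set $\{f<t\}$ is dense in $L_t$ for $t>0$, so this function is continuous.

It follows that $t+d^2(x,L_t)/(2r)$ attains its minimum at some $t\ge0$, and then $P_tx\in J_r(x)$. If $y\in J_r(x)$ and $f(z)\le f(y)$, then $d(x,y)\le d(x,z)$. Thus $y=P_{f(y)}x$, which proves part 2.

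For part 3, nonexpansiveness of the projections gives

$$d(p_t,p_0)\le kd(p_t,p_0)+d(\phi(p_0),p_0),\qquad(1-k)d(p_s,p_t)\le d\big(P_s\phi(p_t),P_t\phi(p_t)\big).$$

Now apply (2.3) and the continuity properties just proved. □

The curve $p_t$ need not be rectifiable. The next lemma limits its irregularity. Define

$$q=\frac{\log\lceil208/(1-k)^2\rceil}{\log(2/(1+k))},\qquad\varepsilon(k)=\frac1{2q+2}.\tag{2.4}$$

**Lemma 2.5** *There is a constant $K$ such that, for each $h\in(0,1]$, the half-line $[0,\infty)$ can be partitioned into at most $Kh^{-q}$ intervals $I$, possibly degenerate, with $\operatorname{diam}\{p_t:t\in I\}\le h$.*

*Proof* Put $\eta=(1-k)/2$, $\kappa=(1+k)/2$, $N=\lceil52/\eta^2\rceil$ and $\psi_z(t)=d^2(\phi(z),L_t)$. Call an interval $I$ *$h$-good* if there is $z\in C$ such that $d(p_t,z)\le h$ on $I$ and the oscillation of $\psi_z$ on $I$ is at most $52h^2$. By Lemma 2.4, $[0,\infty)$ is $h_0$-good with $z=p_0$ and $h_0=1+d(p_0,\phi(p_0))/(1-k)$.

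Let $I$ be $h$-good, with associated point $z$. Since $\psi_z$ is monotone, $I$ splits into at most $N$ intervals $I'$ on which $\psi_z$ oscillates by at most $\eta^2h^2$. We show that each $I'$ is $\kappa h$-good.

Put $z_t=P_t\phi(z)$. For $s,t\in I'$ we have $d(z_t,p_t)\le kh$ and, by (2.3), $d(z_s,z_t)\le\eta h$. Fix $t_0\in I'$, and let $z'=z_{t_0}$ and $z_t'=P_t\phi(z')$. Then

$$d(p_t,z')\le\kappa h,\qquad d(z,z')\le2h,\qquad d(z_s,z'_t)\le3h .$$

For $s\le t$ in $I'$, inequality (2.2) gives

$$\begin{aligned}
\psi_{z'}(s)-\psi_{z'}(t)&\le d^2(\phi(z'),z_s)-d^2(\phi(z'),z'_t)\\
&\le d^2(\phi(z),z_s)-d^2(\phi(z),z'_t)+12h^2\\
&\le\psi_z(s)-\psi_z(t)+12h^2\le13h^2\le52(\kappa h)^2 .
\end{aligned}$$

So $I'$ is $\kappa h$-good. After $j$ subdivisions we have at most $N^j$ intervals, on each of which the curve has diameter at most $2\kappa^jh_0$. Since $N=\kappa^{-q}$, the lemma follows. □

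## 3 The main results

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a Hadamard space, and let $r>0$. Let $f:C\to(-\infty,\infty]$ be a proper lower semicontinuous quasi-convex function which has a minimizer and satisfies (N). Let $\phi:C\to C$ be a contraction with coefficient $k\in[0,1)$. Let $\{x_n\}$ be any sequence in $C$ such that*

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)y_n,\qquad y_n\in J_r\big(\beta_nx_n\oplus(1-\beta_n)x_{n+1}\big),\qquad n\ge0,\tag{3.1}$$

*where $\beta_n\in[0,1]$, and $\alpha_n\in(0,1)$ satisfies (a) and (b). Assume one of the following:*

- (i) *$f$ is convex;*
- (ii) *$\inf\beta_n>0$, and $f(\operatorname{Fix}(J_r))$ has empty interior in $\mathbb R$;*
- (iii) *$\inf\beta_n>0$, and $\sum\alpha_n^2<\infty$;*
- (iv) *$\beta_n=1$ for all $n$, $\{\alpha_n\}$ is nonincreasing, and either $\phi$ is constant or $\sum\alpha_n^{2+\varepsilon(k)}<\infty$, where $\varepsilon(k)>0$ is given by (2.4).*

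*Then $\{x_n\}$ converges strongly to a point $x^*\in\operatorname{Fix}(J_r)$, the values $f(y_n)$ converge to $f(x^*)$, and*

$$\langle\overrightarrow{x^*\phi(x^*)},\overrightarrow{xx^*}\rangle\ge0\qquad\text{for all }x\in C\text{ with }f(x)\le f(x^*).\tag{3.2}$$

*If every fixed point of $J_r$ minimizes $f$, as in case (i), then $x^*=P_{\operatorname{Fix}(J_r)}\phi(x^*)$.*

*Proof* We may assume $\min f=0$, and we use the notation of Section 2. Put

$$w_n=\beta_nx_n\oplus(1-\beta_n)x_{n+1},\quad u_n=\phi(x_n),\quad t_n=f(y_n),\quad\gamma_n=\frac{\alpha_n}{\alpha_n+(1-\alpha_n)\beta_n}\in[\alpha_n,1].$$

The letter $K$ denotes positive constants that depend only on the data and $x_0$ and may change from line to line. The proof has five steps. Steps 1 and 2 use none of (i)–(iv).

*Step 1. Boundedness and the basic estimates.*

By Lemma 2.4, $d(y_n,p_0)\le\beta_nd(x_n,p_0)+(1-\beta_n)d(x_{n+1},p_0)$. As in [11], convexity of the distance now gives

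$$d(x_{n+1},p_0)\le\big(1-(1-k)\gamma_n\big)d(x_n,p_0)+\gamma_nd(\phi(p_0),p_0).$$

Thus $x_n,u_n,w_n,y_n$ are bounded. So is $t_n\le d^2(w_n,p_0)/(2r)$, and $d(x_{n+1},y_n)\le K\alpha_n$.

Let $f(p)\le t_n$, and write $D_j=d(x_j,p)$. Since $d(u_n,x_{n+1})=(1-\alpha_n)d(u_n,y_n)$, inequality (2.1) implies

$$D_{n+1}^2\le\alpha_n\big[d^2(u_n,p)-d^2(u_n,x_{n+1})\big]+(1-\alpha_n)d^2(y_n,p).$$

By (2.2), the bracket is at most

$$2\langle\overrightarrow{p\phi(p)},\overrightarrow{px_{n+1}}\rangle-D_{n+1}^2+2kD_nD_{n+1}\le2\langle\overrightarrow{p\phi(p)},\overrightarrow{px_{n+1}}\rangle+k^2D_n^2 .$$

Also $d^2(y_n,p)\le d^2(w_n,p)\le\beta_nD_n^2+(1-\beta_n)D_{n+1}^2$. Rearranging, we obtain

$$D_{n+1}^2\le\big(1-(1-k^2)\gamma_n\big)D_n^2+2\gamma_n\langle\overrightarrow{p\phi(p)},\overrightarrow{px_{n+1}}\rangle.\tag{3.3}$$

Suppose $0\le s\le t_n\le t$. Then $\langle\overrightarrow{p_t\phi(p_t)},\overrightarrow{p_ty_n}\rangle\le0$ by Lemma 2.1. All points involved lie in one bounded set, where the quasi-linearization is Lipschitz in each argument. Hence

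$$\langle\overrightarrow{p_s\phi(p_s)},\overrightarrow{p_sx_{n+1}}\rangle\le K\big(d(p_s,p_t)+\alpha_n\big).\tag{3.4}$$

Consequently, if $0\le s\le t_n\le t$ for all $l\le n<l'$, iteration of (3.3) yields

$$d^2(x_{l'},p_s)\le K\exp\Big(-(1-k^2)\sum_{n=l}^{l'-1}\alpha_n\Big)+Kd(p_s,p_t)+K\sup_{n\ge l}\alpha_n.\tag{3.5}$$

*Step 2. If $t_n\to c$, then all the conclusions hold with $x^*=p_c$.*

Apply (3.5) with $s=\max\{0,c-\delta\}$ and $t=c+\delta$. Let $l'\to\infty$, then $l\to\infty$, and then $\delta\downarrow0$. By (N) the curve $p_t$ is continuous, so $x_n\to p_c$. Hence also $w_n\to p_c$.

For every $z\in C$ we have $t_n\le f(z)+d^2(z,w_n)/(2r)$. Suppose that $w_n\to p_s$ and $\liminf t_n\ge s$ along some subsequence. Then

$$f(p_s)\le s\le f(z)+\frac1{2r}d^2(z,p_s)\qquad(z\in C),$$

and therefore

$$f(p_s)=s\quad\text{and}\quad p_s\in\operatorname{Fix}(J_r).\tag{3.6}$$

This applies with $s=c$. Inequality (3.2) and the last assertion follow from $p_c=P_c\phi(p_c)$.

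It remains to prove that $\{t_n\}$ converges.

*Step 3. Case (i).*

Take $p=p_0$. By Lemma 2.2, we may subtract $2\gamma_nr(1-\alpha_n)t_n/\alpha_n$ from the right side of (3.3). With (3.4), this gives

$$D_{n+1}^2\le\big(1-(1-k^2)\gamma_n\big)D_n^2+\gamma_n\Big[Kd(p_0,p_{t_n})+K\alpha_n-\frac{2r(1-\alpha_n)}{\alpha_n}t_n\Big].$$

The curve $p_t$ is bounded and tends to $p_0$ as $t\downarrow0$, so the bracket has nonpositive upper limit. By Lemma 2.3, $x_n\to p_0$. Hence $t_n\le d^2(w_n,p_0)/(2r)\to0$.

*Step 4. Cases (ii) and (iii).*

Assume $\inf\beta_n>0$. Suppose $t_{n+1}>t_n$, and put $\rho=d(w_{n+1},y_n)$. Lemma 2.4 gives $d(y_{n+1},y_n)\le\rho$, so

$$\rho\le\beta_{n+1}d(x_{n+1},y_n)+(1-\beta_{n+1})d(x_{n+2},y_n)\le K(\alpha_n+\alpha_{n+1})+(1-\beta_{n+1})\rho.$$

Moreover $t_{n+1}\le t_n+\rho^2/(2r)$. Thus, for all $n$,

$$t_{n+1}-t_n\le K(\alpha_n^2+\alpha_{n+1}^2).\tag{3.7}$$

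This proves convergence of $\{t_n\}$ in case (iii).

In case (ii), suppose that $\liminf t_n<s<t<\limsup t_n$. There are arbitrarily large indices $l\le l'$ such that

$$t_{l-1}<s,\qquad t_{l'}>t,\qquad s\le t_n\le t\quad(l\le n<l').$$

By (3.7), $t-s\le K\sum_{n=l-1}^{l'}\alpha_n^2$. Since $\alpha_n\to0$, the sums $\sum_{n=l}^{l'-2}\alpha_n$ tend to infinity with $l$. By (3.5), the points $x_{l'-1}$ and $x_{l'}$, and hence $w_{l'-1}$, lie within $Kd(p_s,p_t)^{1/2}+o(1)$ of $p_s$.

Letting $t\downarrow s$, we obtain a subsequence along which $w_n\to p_s$ and $t_n\ge s$. By (3.6), $s\in f(\operatorname{Fix}(J_r))$. This holds for every $s$ in an open interval, contrary to (ii).

*Step 5. Case (iv).*

Now $w_n=x_n$. Put $b_n=d(x_{n+1},y_{n+1})$. Comparing $y_{n+1}$ with $y_n$ in the definition of $J_r(x_{n+1})$, we get

$$2r(t_{n+1}-t_n)\le\alpha_n^2d^2(u_n,y_n)-b_n^2.\tag{3.8}$$

The triangle inequality gives $d(u_n,y_{n+1})\le(1-\alpha_n)d(u_n,y_n)+b_n$. By convexity of the square, $d^2(u_n,y_{n+1})\le(1-\alpha_n)d^2(u_n,y_n)+b_n^2/\alpha_n$. Therefore

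$$2r(t_{n+1}-t_n)\le\alpha_n\big[d^2(u_n,y_n)-d^2(u_n,y_{n+1})\big].\tag{3.9}$$

If $\phi$ is a constant $u$, then $2rt_n+\alpha_nd^2(u,y_n)$ is nonincreasing, and so $\{t_n\}$ converges.

Assume instead that $\sum\alpha_n^{2+\varepsilon}<\infty$, where $\varepsilon=\varepsilon(k)$. For $a\in\{1,\frac12,\frac14,\dots\}$, the set

$$S_a=\{n:a/2<\alpha_n\le a\}\tag{3.10}$$

is a finite interval of integers. Fix $a$, and take the partition of Lemma 2.5 for $h=a^{1/(q+1)}\ge a$. Consider indices $l\le l'$ with $l,\dots,l'-1\in S_a$, and write $N=l'-l$.

Suppose first that $t_l,\dots,t_{l'}$ lie in one interval of the partition and that $t_{l'}\ge t_l$. Let $s$ be the least of these values and put $u=\phi(p_s)$. By (3.5),

$$\sum_{n=l}^{l'-1}d^2(u_n,u)\le K(a^{-1}+Nh).$$

Summing (3.8) gives $\sum b_n^2\le KNa^2$, and hence $\sum d^2(y_n,y_{n+1})\le KNa^2$, over the same range.

By (2.2), we may replace $u_n$ by $u$ in (3.9) at the cost of adding $2\alpha_nd(u_n,u)d(y_n,y_{n+1})$. Since $\alpha_n$ is nonincreasing, the resulting main terms sum to at most $\alpha_ld^2(u,y_l)$. The Cauchy–Schwarz inequality for sums now gives

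$$t_{l'}-t_l\le Ka+Ka^2N^{1/2}(a^{-1}+Nh)^{1/2}\le E+FN,\tag{3.11}$$

where $E=Kah^{-1/2}$ and $F=Ka^2h^{1/2}$. This bound is trivial if $t_{l'}<t_l$. By (3.8), we may also arrange that $t_{n+1}-t_n\le E$ for $n\in S_a$.

Next we show by induction on $j$ that, if $t_l,\dots,t_{l'}$ lie in the lowest $j$ intervals of the partition, then

$$t_{l'}-t_l\le3jE+F(l'-l).\tag{3.12}$$

After decreasing $l'$, we may assume that $t_{l'}$ is the largest of these values. Let $l''\ge l$ be the least index such that $t_{l''},\dots,t_{l'}$ lie in one interval. If $l''=l$, which covers $j=1$, then (3.11) applies. Otherwise $t_{l''-1}$ lies in a lower interval, and

$$t_{l'}-t_{l''-1}\le2E+F(l'-l'').$$

Let $l^*$ be the first index in $[l,l''-1]$ with $t_{l^*}\ge t_{l''-1}$. If $l^*=l$, we are done. If not, then $t_{l''-1}\le t_{l^*-1}+E$, and $t_l,\dots,t_{l^*-1}$ lie in the lowest $j-1$ intervals. The induction hypothesis then gives (3.12).

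There are at most $Kh^{-q}$ intervals, and $ah^{-q-1/2}=h^{1/2}=a^\varepsilon$. So, whenever $l,\dots,l'-1\in S_a$,

$$t_{l'}-t_l\le R_a:=K\Big(a^\varepsilon+\sum_{n\in S_a}\alpha_n^{2+\varepsilon}\Big).$$

The numbers $R_a$ are summable over the dyadic values of $a$. Hence $\sup_{l'\ge l}(t_{l'}-t_l)\to0$ as $l\to\infty$, and the bounded sequence $\{t_n\}$ converges. □

**Remark 1** A sequence satisfying (3.1) exists for every $x_0$ in each of the following situations.

- If $\beta_n=1$ for all $n$, this follows from Lemma 2.4.
- If $f$ is convex, it follows from the contraction principle, as in [11].
- If $X$ is a Hilbert space, put $\theta=\beta_n+(1-\beta_n)\alpha_n$ and $z=(\beta_nx_n+(1-\beta_n)\alpha_n\phi(x_n))/\theta$, and choose $y_n\in J_{r/\theta}(z)$. Then $w_n=\theta z+(1-\theta)y_n$. Since $\|\cdot-w_n\|^2$ differs by a constant from $\theta\|\cdot-z\|^2+(1-\theta)\|\cdot-y_n\|^2$, we have $y_n\in J_r(w_n)$.

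In the remaining situations, solvability of the implicit step is an assumption of the theorem.

**Remark 2** Take $C=[-1,1]$, $f(x)=x^3$, $r=1/4$ and $\phi=0$. Then $J_r(0)=\{0\}$, so the limit in Theorem 3.1 need not be a minimizer. If $\beta_n=0$ and $\alpha_n<2/3$, both $y_n=0$ and $y_n=-1$ solve (3.1) at every step. Hence the restriction on $\beta_n$ in (ii) and (iii) cannot simply be omitted.

We now show that no exponent larger than $2$ works for all contractions.

**Theorem 3.2** *Let $r>0$ and $\lambda>2$. On a separable real Hilbert space $H$ there are a linear contraction $\phi$ and a locally Lipschitz quasi-convex function $f:H\to[0,\infty)$, which has a minimizer and satisfies (N), with the following property. If $\beta_n=1$ for all $n$, and $\{\alpha_n\}\subset(0,1)$ is nonincreasing with $\alpha_n\to0$ and $\sum\alpha_n^\lambda=\infty$, then no sequence satisfying (3.1) converges strongly.*

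*Proof* Fix an integer $m\ge16$ such that $s=1/m$ satisfies $2+2s<\lambda$. There are four steps.

*Step 1. The contraction and a curve.*

Let $H$ be complex $\ell^2$ with the real inner product $\langle x,y\rangle=\operatorname{Re}\sum x_j\bar y_j$. Write $1-(1-w)^s=\sum_{j\ge1}c_jw^j$ for $|w|\le1$, where $c_j>0$ and $\sum c_j=1$. With $\mu=\sin(s/2)$, define for $0\le t\le1$

$$\phi(x)=\big(1-\mu\,\mathrm e^{-\mathrm i(\pi-s)/2}\big)x,\qquad e_t=\big(\sqrt{c_j}\,\mathrm e^{\mathrm ijt}\big)_{j\ge1},\qquad\nu_t=\phi(e_t)-e_t .$$

Then $\phi$ is a contraction with $k=\cos(s/2)$. Let $0\le t\le\tau\le1$ and $u=\tau-t$. The complex inner product of $e_\tau$ with $e_t$ is

$$1-(1-\mathrm e^{\mathrm iu})^s=1-\big(2\sin\tfrac u2\big)^s\,\mathrm e^{-\mathrm is(\pi-u)/2}.$$

It follows that

$$\|e_\tau-e_t\|^2\le2u^s,\qquad\langle\nu_t,\nu_\tau\rangle\ge\mu^2\big(1-(2\sin\tfrac12)^s\big)>0,\tag{3.13}$$

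and

$$\langle\nu_\tau,e_t-e_\tau\rangle=-\mu\big(2\sin\tfrac u2\big)^s\sin\frac{s(\pi-1-u)}2 .$$

Hence the affine functions $\ell_\tau(x)=4\mu^{-2}\langle\nu_\tau,x-e_\tau\rangle$ satisfy

$$-Ku^s\le\ell_\tau(e_t)\le-2u^s,\qquad|\ell_\tau(x)-\ell_t(x)-\ell_\tau(e_t)|\le Ku^{s/2}\|x-e_t\|.\tag{3.14}$$

For the second estimate, note that the expression inside the absolute value equals $4\mu^{-2}\langle\nu_\tau-\nu_t,x-e_t\rangle$.

*Step 2. The function.*

Write $v_\pm=\max\{\pm v,0\}$ and define

$$g(x)=\max\Big\{0,\ \max_{0\le\tau\le1}\big(\tau-(\ell_\tau(x)_-)^m\big)\Big\}+\ell_1(x)_+ .$$

This function is Lipschitz on bounded sets. For $0\le t<1$,

$$\{g\le t\}=\{x:\ell_\tau(x)\le-(\tau-t)^s\text{ for all }\tau\in[t,1]\},\tag{3.15}$$

where the inequality for $\tau=t$ follows by continuity. For $t\ge1$ we have $\{g\le t\}=\{\ell_1\le t-1\}$. So $g$ is quasi-convex. By (3.14) and (3.15), $g(e_t)=t$ and $e_t=P_{\{g\le t\}}\phi(e_t)$ for $t<1$.

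By (3.13), moving in the direction $-\nu_0$ strictly decreases every $\ell_\tau$. This strictly decreases $g$ wherever $g>0$. Indeed, if $0<g(x)=t\le1$, then $\ell_\tau(x)\le0$ for $\tau\ge t$, so these terms of the maximum strictly decrease, while the other terms stay below $t$. The case $t>1$ is clear. Thus $g$ satisfies (N).

We claim that $g$ is very flat near the curve. Suppose that $t=g(y)<1$, $\|y-e_t\|^2\le\rho$, $\|x-y\|\le\rho$ and $g(x)<1$. Then

$$g(x)-g(z)\le K\|x-z\|\big(\rho+\|x-z\|\big)^{m-1}\qquad(z\in H).\tag{3.16}$$

To prove this we may assume $g(x)>0$. Choose $\tau$ with $g(x)=\tau-v^m$, where $v=\ell_\tau(x)_-$. Since $g(z)\ge\tau-(v+K\|x-z\|)^m$, it suffices to show that $v\le K\rho$.

Put $u=(\tau-t)_+$. From $v^m=\tau-g(x)$ we get $v\le u^s+(t-g(x))_+^s$. If $u>0$, then (3.14) and $\ell_t(y)\le0$ give

$$v\ge-\ell_\tau(y)-K\rho\ge2u^s-Ku^{s/2}\rho^{1/2}-K\rho\ge\tfrac32u^s-K\rho .$$

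In either case, $v\le K\rho+3(t-g(x))_+^s$. This proves (3.16) when $x=y$. That special case gives $t-g(x)\le K\rho^m$ for general $x$, and hence $v\le K\rho$ again.

We next reparametrize the values of $g$. For $j\ge1$ let

$$G_j=\bigcup_{n\in\mathbb Z}\big[n2^{-j},(n+j^{-2})2^{-j}\big],$$

so that $G_1=\mathbb R$, and put

$$\theta(t)=\inf\{2^{-j/8}:t\in G_j\},\qquad\Theta(t)=\int_0^t\theta(\tau)\,d\tau .$$

Then $\Theta$ is $1$-Lipschitz, and it is $2^{-j/8}$-Lipschitz on each component of $G_j$.

Let $0<\delta<1/16$, and choose $J\ge5$ with $2^{-J}\le\delta<2^{1-J}$. The sets $G_j$ with $j\ge J$ cover at most the fraction $\sum_{j\ge J}2j^{-2}\le1/2$ of any interval of length $\delta$. Outside these sets, $\theta\ge\delta^{1/8}$. Hence

$$\Theta(t+\delta)-\Theta(t)\ge\tfrac12\delta^{9/8}.\tag{3.17}$$

In particular, $\Theta$ is strictly increasing. Choose $M$ with $2rM\Theta(1)>(1-k)^{-2}$, and set

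$$f=M\,\Theta\circ g .$$

This function is locally Lipschitz and quasi-convex, satisfies (N), and has minimum $f(e_0)=0$. In the notation of Section 2, $p_0=e_0$.

*Step 3. Two properties of a convergent sequence.*

The weights satisfy (a) and (b). Suppose that a sequence satisfying (3.1) converges strongly to $x^*$. Then $y_n\to x^*$ and $f(y_n)\to f(x^*)$. By Step 2 of the proof of Theorem 3.1, $x^*=p_{f(x^*)}\in\operatorname{Fix}(J_r)$. Since $\|\nu_0\|\le1$, Lemma 2.4 gives

$$2rf(x^*)\le\|x^*-e_0\|^2\le(1-k)^{-2}.$$

Thus $g(x^*)<1$ and $x^*=e_{g(x^*)}$.

Put $\tau_n=g(y_n)$ and $b_n=\|x_{n+1}-y_{n+1}\|$, so that $b_n\to0$. Let $S_a$ be as in (3.10), and put $B=\lceil a^{-1}\log^2a\rceil$. From now on $a$ is small. The indices in $S_a$ are then large, and $g<1$ at the corresponding iterates. Constants do not depend on $a$ or $n$, and $o(\cdot)$ refers to $a\to0$, uniformly in $n\in S_a$.

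**(A)** *Let $a^2\le\omega\le a^{7/8}$. Suppose that $n-B,\dots,n\in S_a$ and that $\tau_{n-B},\dots,\tau_n$ lie in an interval of length $\omega$. Then $b_n\le K\omega^{1-s}$, and $g$ is $K\omega^{1-s}$-Lipschitz on $\{y_n,x_{n+1},y_{n+1}\}$.*

Let $t$ be the least of these values, and put $D_j=\|x_j-e_t\|$. For $n-B\le j\le n$, Lemma 2.4 gives $\|y_j-e_t\|\le D_j$. From (3.14) and $\ell_{\tau_j}(y_j)\le0$ we obtain

$$\ell_t(x_{j+1})\le\ell_t(y_j)+Ka\le K\omega^s+K\omega^{s/2}D_j .$$

Inserting this in (3.3) with $p=e_t$ gives

$$D_{j+1}^2\le\big(1-\tfrac12(1-k^2)\alpha_j\big)D_j^2+K\alpha_j\omega^s .$$

After $B$ steps, $D_n^2\le K\exp(-K^{-1}\log^2a)+K\omega^s\le K\omega^s$. By (3.13), $\|y_n-e_{\tau_n}\|^2\le\rho:=K\omega^s$.

Since $\|x_{n+1}-y_n\|\le Ka=o(\rho)$, estimate (3.16) applies at $x_{n+1}$. Hence

$$b_n^2\le2r\big(f(x_{n+1})-f(y_{n+1})\big)\le Kb_n(\rho+b_n)^{m-1}.$$

As $b_n\to0$, this forces $b_n\le K\rho^{m-1}\le K\omega^{1-s}$. All three points therefore lie within $\rho$ of $y_n$, and (3.16) gives the Lipschitz bound. This proves (A).

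**(B)** *If $n\in S_a$ and $b_n=o(a)$, then $\ell_\tau(y_{n+1})\ge\ell_\tau(y_n)+a/K$ for all $\tau\in[0,1]$. In particular, $\tau_{n+1}\ge\tau_n$.*

Indeed, in this situation

$$y_{n+1}-y_n=\alpha_n(\phi(x_n)-y_n)+o(a)=\alpha_n\nu_{g(x^*)}+o(a),$$

and (3.13) applies.

*Step 4. For small $a$, the set $S_a$ has at most $Ka^{-2-2s}\log^2a$ elements.*

We may assume $|S_a|>B/a$. By (3.8), over any $B$ or fewer steps within $S_a$, the value $f(y_n)$ increases by at most $Ka\log^2a=o(a^{63/64})$. By (3.17), $\tau_n$ increases by at most $o(a^{7/8})$ over such steps.

The values $f(y_n)$ are bounded. So among the first $1/a$ consecutive blocks of $B$ steps in $S_a$ there is one, say from $l-B$ to $l$, over which their net decrease is at most $Ka$. On this block $f(y_n)$ oscillates by at most $Ka\log^2a$, and hence $\tau_n$ oscillates by $o(a^{7/8})$.

We claim that from time $l$ on, $\tau_n$ is almost nondecreasing:

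$$\tau_{n''}\ge\tau_{n'}-a^{3/2}\qquad\text{whenever }l\le n'\le n''\text{ and }n''\in S_a.\tag{3.18}$$

Suppose not, and take a violation with $n''$ minimal. Choose $j$ with $2^{-j}\le a^{3/2}<2^{1-j}$. The midpoints of the components of $G_j$ are $2^{-j}$ apart. Hence there are such a midpoint $\xi$ and an index $n\in[n',n'')$ with

$$\tau_n\ge\xi>\tau_{n+1}.$$

By the choice of $l$, the bound on increases and the minimality of $n''$, the values $\tau_{n-B},\dots,\tau_n$ lie in an interval of length $a^{7/8}$.

Put $\Lambda=a^{7(1-s)/8}$. By (A), the points $y_n,x_{n+1},y_{n+1}$ are within $K\Lambda$ of each other, and their $g$-values are within $K\Lambda^2$ of $\xi$. Since $s\le1/16$, we have $\Lambda^2=o(j^{-2}2^{-j})$. So these values lie in one component of $G_j$, and

$$b_n^2\le2rM\,2^{-j/8}\,|g(x_{n+1})-g(y_{n+1})|\le Ka^{3/16}\Lambda b_n .$$

Thus $b_n\le Ka^{17/16-7s/8}=o(a)$. By (B), $\tau_{n+1}\ge\tau_n$. This contradiction proves (3.18).

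Now put $\delta=a^{1+2s}$, so that $a^{3/2}=o(\delta)$. Suppose that $n\ge l$, $n+2B\in S_a$ and $\tau_{n+2B}-\tau_n\le\delta$. By (3.18), the values $\tau_n,\dots,\tau_{n+2B}$ lie in an interval of length $2\delta$. By (A),

$$b_{n'}\le K\delta^{1-s}=o(a)\qquad(n+B\le n'<n+2B).$$

Then (B) gives $\ell_0(y_{n+2B})-\ell_0(y_{n+B})\ge K^{-1}\log^2a$. For small $a$ this contradicts the boundedness of $\{y_n\}$.

So after time $l$, every $2B$ steps within $S_a$ increase $\tau_n\in[0,1]$ by more than $\delta$. It follows that

$$|S_a|\le KB(a^{-1}+\delta^{-1})\le Ka^{-2-2s}\log^2a .$$

Finally, since $\lambda>2+2s$, summation over the dyadic values of $a$ gives $\sum_n\alpha_n^\lambda\le\sum_aa^\lambda|S_a|<\infty$. This contradicts the hypothesis. □

The two theorems combine into an exact criterion.

**Theorem 3.3** *Let $r>0$, let $\beta_n=1$ for all $n$, and let $\{\alpha_n\}\subset(0,1)$ be nonincreasing and satisfy (a) and (b). The following are equivalent.*

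1. *Every sequence satisfying (3.1) converges strongly, for every nonempty closed convex subset $C$ of a Hadamard space, every contraction of $C$, and every proper lower semicontinuous quasi-convex function on $C$ which has a minimizer and satisfies (N).*
2. *The same holds when $C$ is a separable Hilbert space, the contraction is linear and the function is locally Lipschitz.*
3. *$\sum\alpha_n^\lambda<\infty$ for every $\lambda>2$.*

*Proof* Clearly 1 implies 2. By Theorem 3.2, 2 implies 3. By Theorem 3.1(iv), 3 implies 1. □

**Remark 3** For $\alpha_n=(n+2)^{-\sigma}$ with $0<\sigma\le1$, these statements hold exactly when $\sigma\ge1/2$. The endpoint $\sigma=1/2$ is not covered by square summability, and it is here that Lemma 2.5 is needed. Every $\sigma\in(0,1)$ satisfies (a)–(c). Thus the parameter conditions of [11] do not suffice for quasi-convex functions.

## 4 Applications

We give two settings in which hypothesis (ii) holds automatically, so that (a) and (b) are the only conditions on $\{\alpha_n\}$. The first is nonsmooth fractional programming.

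**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a Hadamard space. Let $g:C\to[0,\infty)$ be convex and lower semicontinuous, and let $h:C\to(0,\infty)$ be concave and upper semicontinuous. Suppose that the set $S$ of minimizers of $f=g/h$ is nonempty. Let $r>0$, let $\phi$ be a contraction of $C$, and assume (a), (b) and $\inf\beta_n>0$. Then every sequence satisfying (3.1) converges strongly to the minimizer $x^*=P_S\phi(x^*)$.*

*Proof* For $t\ge0$, the set $\{f\le t\}=\{g-th\le0\}$ is closed and convex. So $f$ is lower semicontinuous and quasi-convex.

Let $y\notin S$, $t=f(y)$ and $z\in S$, and put $\eta=th(z)-g(z)>0$. At $y_\delta=(1-\delta)y\oplus\delta z$, convexity gives $(g-th)(y_\delta)\le-\delta\eta$. For small $\delta>0$ we also have $h(y_\delta)\le2h(y)$, and hence

$$f(y_\delta)\le f(y)-\frac{\delta\eta}{2h(y)}.$$

Since $d^2(y_\delta,y)=\delta^2d^2(y,z)$, the point $y$ is neither a local minimizer nor a fixed point of $J_r$. Thus (N) holds and $\operatorname{Fix}(J_r)=S$. Now apply Theorem 3.1(ii). □

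In the second setting, critical points which are not minimizers may be present.

**Theorem 4.2** *Let $X$ be a Hadamard manifold of dimension $N\ge1$. Let $f:X\to\mathbb R$ be a quasi-convex function of class $C^N$ which has a minimizer and satisfies (N). Let $r>0$, let $\phi$ be a contraction of $X$, and assume (a), (b) and $\inf\beta_n>0$. Then every sequence satisfying (3.1) converges to a point $x^*$ which satisfies $\operatorname{grad}f(x^*)=0$ and (3.2).*

*Proof* A fixed point $x$ of $J_r$ minimizes $f+d^2(\cdot,x)/(2r)$, so $\operatorname{grad}f(x)=0$. By Sard's theorem [24], the critical values of a real $C^N$ function on an $N$-dimensional manifold form a null set. Hence Theorem 3.1(ii) applies. □
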